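# The Limits of Loss Weighting in Hard Constrained PINN Training: A Universal Lower Bound and the Exact Rate of AdamFLIP

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed neural networks (PINNs) compress many pointwise conditions into a few squared losses, and a large family of training methods tries to enforce these conditions by adapting one scalar weight per loss. The family contains loss-balancing heuristics, scalar Lagrangian methods, and the feedback-linearization optimizer AdamFLIP. We determine its iteration complexity up to logarithmic factors.

Our lower bound allows arbitrary signed, adaptive and randomized weights, together with momentum and bounded diagonal preconditioning. Unless its learning rate oscillates strongly, every such method needs $\tilde\Omega(\varepsilon^{-3})$ iterations to reach an $\varepsilon$-KKT point. On the same problems, pointwise multipliers need $O(\varepsilon^{-2})$ iterations, and on some problems the separation is exponential.

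We then prove that the original AdamFLIP update, with a suitable parameter schedule, has complexity exactly $\Theta(\varepsilon^{-3})$ on squared-loss constraints. The proof assumes an error bound and no rank condition. Preset weights attain the same rate, so adaptive weighting cannot improve the worst-case exponent of a soft penalty.

## 1 Introduction

A PINN [1] is trained on a few losses, each a mean of squared residuals of the equation, the initial data or the boundary data. Its accuracy depends strongly on how these losses are weighted, and many rules adjust the weights during training [2, 3]. A more ambitious proposal is to impose some losses as hard constraints and treat their weights as Lagrange multipliers.

AdamFLIP, introduced by Lu, Zhang, Mou, Li and Lin [4], follows this proposal. It computes the multipliers by feedback linearization (FL) [5, 6] and passes the resulting Lagrangian gradient to Adam [7]. With only two or three constraints, the linear algebra is almost free.

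The same economy puts the method outside the existing theory. The theorem in [4] assumes that the constraint Jacobian has full row rank on a compact set containing the iterates. Its conclusion produces a feasible point in that set, and the gradient of a squared loss vanishes at every feasible point. The hypothesis therefore never holds for the constraints used in PINN training. The theorem also concerns a modified algorithm. Lu et al. leave open the convergence of the original update, the rank-deficient case, and whether their rate $O(\log T/\sqrt T)$ can be improved to $O(1/T)$.

Behind these problems lies a broader one. *Can a few scalar weights, however cleverly chosen, do the work of one multiplier per collocation point?*

**Our Contributions.** We answer these questions for squared-loss constraints.

First, we prove a lower bound for all loss-weighting methods (Theorem 1). If such a method reaches an $\varepsilon$-KKT point in $T$ iterations, and its learning rate has total variation $\mathcal V_T$, then in the worst case
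$$\varepsilon T+\mathcal V_T\;\gtrsim\;\frac{\varepsilon^{-2}}{\log(1/\varepsilon)}.$$
For the usual learning-rate schedules, this rules out any rate faster than $T^{-2/3}$ for the squared KKT residual, up to a logarithm. Two linear constraints in one loss suffice.

Second, we prove that the original AdamFLIP update attains the rate $T^{-2/3}$, and that this rate is exact (Theorem 2 and Corollary 1). The multiplier stays Euclidean, and no AMSGrad maximum [8] is taken.

Third, we show that the term $\mathcal V_T$ is also sharp up to a logarithm (Proposition 1). Both ends of the trade-off are attained by weights fixed in advance.

Appendix A compares these results with earlier work, and Appendix B discusses their limitations.

## 2 Preliminaries: Squared-Loss Constraints in PINNs

Let $\theta\in\mathbb R^n$ be the trainable parameters, and let $c=(c_1,\dots,c_p)$ collect the residuals to be enforced. For example, $c_1(\theta)$ may list the normalized boundary errors at all boundary collocation points. Each $c_i$ takes values in a Hilbert space, so integral losses are covered too. Put
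$$h_i(\theta)=\|c_i(\theta)\|^2,\qquad h=(h_1,\dots,h_p)^\top,\qquad \mathcal M=\{\theta:c(\theta)=0\}.$$
The forward and inverse problems of [4] both have the form
$$\min_\theta f(\theta)\quad\text{s.t.}\quad h(\theta)=0. \tag{1}$$
The Jacobian $J_h$ is zero on $\mathcal M$, so we place regularity conditions on $c$.

**Assumption 1 (Smoothness and error bound).** The maps $f,c$ are $C^1$ and $\mathcal M\ne\emptyset$. For some $L\ge1$, on the tube $\{\operatorname{dist}(\theta,\mathcal M)\le1/L\}$, the derivatives $\nabla f$ and $Dc$ are bounded by $L$ and $L$-Lipschitz, and
$$\operatorname{dist}(\theta,\mathcal M)\le L\|c(\theta)\|.$$
The initial point satisfies $f(\theta_1)-\inf_{\mathcal M}f\le\Delta$, where $\Delta\ge0$.

The pointwise constraints may be redundant or infinite in number. For $x\in\mathcal M$, let $P(x)$ be the orthogonal projector onto $\mathcal T(x)=\ker Dc(x)$, and put $r(x)=P(x)\nabla f(x)$. We measure progress by the squared KKT residual
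$$\mathcal G(\theta)=\inf_{x\in\mathcal M}\big(\|\theta-x\|^2+\|r(x)\|^2\big),$$
and call $\theta$ an *$\varepsilon$-KKT point* if $\mathcal G(\theta)\le\varepsilon^2$. For small $\varepsilon$, Lemma 3 shows that such a point satisfies $\|c(\theta)\|=O(\varepsilon)$ and $\|\nabla f(\theta)+Dc(\theta)^*\mu\|=O(\varepsilon)$ for some pointwise multiplier with $\|\mu\|\le L^2$.

## 3 Loss-Weighting Methods and AdamFLIP

**Definition 1.** A *loss-weighting method with parameter $B\ge1$* starts from $m_0=0$ and iterates
$$g_t=\lambda_{t,0}\nabla f(\theta_t)+J_h(\theta_t)^\top\lambda_t,\qquad m_t=b_tm_{t-1}+(1-b_t)g_t,\qquad\theta_{t+1}=\theta_t-\eta_tD_tm_t .$$
The weights $\lambda_t\in\mathbb R^p$ are unrestricted. We require $\eta_t\in[0,1]$ and $b_t\in[0,1-1/B]$. The scalar $\lambda_{t,0}$ and the diagonal entries of the diagonal matrix $D_t$ lie in $[1/B,B]$. All these quantities may depend measurably on a random seed, on the entire map $c$, and on the values and derivatives of $f$ at $\theta_1,\dots,\theta_t$. We write
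$$\mathcal V_T=\sum_{t<T}|\eta_{t+1}-\eta_t|.$$

The definition covers fixed and increasing penalties, the balancing rules of [2, 3], dual ascent and PID control on scalar losses [9], dynamic barrier methods [10], and FL applied to (1). The base optimizer may be gradient descent, heavy ball, or Adam. For Adam, the bounds on $D_t$ hold whenever $g_t$ is bounded, as is assumed in [4]. Any warm-up followed by a decay has $\mathcal V_T\le2$.

**Algorithm 1 (AdamFLIP [4]).** Given stepsizes $\eta_t$, gains $K_t>0$, dampings $\nu_t>0$, and parameters $\beta_1\in[0,1)$, $\beta_2\in(0,1]$, $\delta>0$, repeat for $t=1,2,\dots$:

1. $\lambda_t=(J_hJ_h^\top+\nu_tI)^{-1}(K_th-J_h\nabla f)$, evaluated at $\theta_t$.
2. $g_t=\nabla f(\theta_t)+J_h(\theta_t)^\top\lambda_t$ and $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$.
3. $\hat v_t=\alpha_t\sum_{i\le t}\beta_2^{t-i}g_i^{\circ2}$, where $\alpha_t=(1+\beta_2+\dots+\beta_2^{t-1})^{-1}$.
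4. $S_t=(1-\beta_1^t)\operatorname{diag}(\sqrt{\hat v_t}+\delta)$ and $\theta_{t+1}=\theta_t-\eta_tS_t^{-1}m_t$.

Here $m_0=0$, and squares and square roots are elementwise. Steps 3 and 4 contain Adam's two bias corrections. This way of writing them also permits $\beta_2=1$.

## 4 Theoretical Guarantees

### 4.1 A Lower Bound for Every Weighting Rule

**Theorem 1 (Lower bound, proof in Appendix C).** *There is an absolute constant $L_0$ such that, for every $B\ge1$, the following holds with constants $C,\varepsilon_0>0$ depending only on $B$. Let $0<\varepsilon\le\varepsilon_0$, and let $N$ be an integer with $1\le N\le\varepsilon^{-2}/(C\log(1/\varepsilon))$.*

*(a) There is a distribution over problems (1) on $\mathbb R^4$, each with one loss formed from two linear constraints and a feasible $\theta_1$, and each satisfying Assumption 1 with $L=L_0$ and $\Delta=20$. For every loss-weighting method with parameter $B$, with probability at least $1-\varepsilon$, every $T$ satisfies*
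$$\mathcal G(\theta_T)\le\varepsilon^2\quad\Longrightarrow\quad C\varepsilon T+\mathcal V_T\ge11N. \tag{2}$$
*On each of these problems, FL applied to the pointwise constraints $c=0$ finds an $\varepsilon$-KKT point within $CN\log(1/\varepsilon)$ iterations.*

*(b) For methods that also satisfy $\eta_t\|\lambda_t\|\le B$, statement (a) holds for a single deterministic problem, with probability one, and with both logarithms deleted.*

**Remark 1 (Two consequences).** Suppose $\mathcal V_T\le2$. The largest admissible $N$ gives $T=\Omega(\varepsilon^{-3}/\log(1/\varepsilon))$, against $O(\varepsilon^{-2})$ for pointwise multipliers. The choice $N=1$ gives $T=\Omega(1/\varepsilon)$, against $O(\log(1/\varepsilon))$. Both bounds apply to the best iterate.

The mechanism is an instability. Holding a residual at size $\rho$ against the pull of the objective takes a weight of order $1/\rho$. When $\eta_t\gg\rho$, that weight makes both residual directions unstable, and one scalar input cannot control both for long. The resulting bursts of infeasibility can feed back through the objective and block progress along $\mathcal M$.

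### 4.2 Convergence of AdamFLIP

**Assumption 2 (Schedule and initialization).** For constants $k,\gamma,\nu>0$ and $t_0=\lceil1/\gamma\rceil$:

- For $t\ge t_0$, we have $0<\eta_t\le\gamma$, $(1-\gamma)\eta_t\le\eta_{t+1}\le\eta_t$, and $K_t=k/\eta_t$.
- For $t<t_0$, we have $\eta_t=0$ and $K_t=K_{t_0}$.
- We have $\nu_t=\nu/K_t^2$, $1-\beta_2\le\gamma$, and $\operatorname{dist}(\theta_1,\mathcal M)\le1/K_{t_0}$.

The idle steps only initialize Adam's moments and need no additional gradients. The scaling $K\propto1/\eta$ is the one that relates FL to sequential quadratic programming [5]. With $\eta_{t_0}=\gamma$, the initial point may lie anywhere in a tube whose width does not depend on the target accuracy.

**Theorem 2 (Finite-time convergence, proof in Appendix D).** *Fix $L,p,\nu,\delta,\beta_1$. For every sufficiently small $k>0$ there is $\gamma\in(0,1/2]$ such that, under Assumptions 1 and 2, Algorithm 1 satisfies $\|h(\theta_t)\|_1\le C\eta_t^2$ for all $t\ge t_0$, and*
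$$\sum_{t=t_0}^T\eta_t\,\mathcal G(\theta_t)\le C\Big(1+\Delta+\sum_{t=t_0}^T\eta_t^3+(1-\beta_2)^2\sum_{t=t_0}^T\eta_t\Big). \tag{3}$$
*It is a loss-weighting method with parameter $B=C$, and $\eta_t\|\lambda_t\|\le C$. The constant $C$ depends only on $L,p,\nu,\delta,\beta_1,k,n$.*

We do not assume that the iterates stay near $\mathcal M$ or that $g_t$ is bounded. Both facts are part of the proof.

**Corollary 1 (Exact rate).** *In the setting of Theorem 2:*

*(a) If $T\ge2t_0$, $\eta_t=\gamma\max\{(1-\gamma)^{t-t_0},T^{-1/3}\}$ for $t\ge t_0$, and $1-\beta_2\le\gamma T^{-1/3}$, then*
$$\min_{t\le T}\mathcal G(\theta_t)=O(T^{-2/3}).$$

*(b) If $\beta_2=1$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^3<\infty$, then $\mathcal G(\theta_t)\to0$.*

*(c) If $L\ge L_0$, $\Delta\ge20$ and $n\ge4$, every schedule satisfying Assumption 2 needs $\Omega(\varepsilon^{-3})$ iterations on some problem.*

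The worst-case complexity of AdamFLIP under these schedules is therefore $\Theta(\varepsilon^{-3})$.

**Remark 2 (Why the two metrics need not agree).** The obstacle identified in [4] is that the multiplier is Euclidean while the step is preconditioned. Squared losses offer a way around it. For $x\in\mathcal M$ near $\theta$, they satisfy the approximate Euler identity $J_h(\theta)(\theta-x)\approx2h(\theta)$. This identity involves no metric. It implies that the feedback term, preconditioned by any $S^{-1}$, decreases the $S$-distance to $\mathcal M$ to leading order. We follow this distance in Adam's own changing metric.

### 4.3 The Complete Trade-off

**Proposition 1 (Oscillating learning rates, proof in Appendix E).** *Let Assumption 1 hold, and let $\operatorname{dist}(\theta_1,\mathcal M)$ and $\varepsilon$ be at most a small constant depending on $L$. Gradient descent with constant loss weights and two stepsizes finds an $\varepsilon$-KKT point with*
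$$T=O\big((1+\Delta)\varepsilon^{-2}\log(1/\varepsilon)\big),\qquad\mathcal V_T=O\big((1+\Delta)\varepsilon^{-2}\big).$$

**Remark 3 (What adaptivity can gain).** Every method has $\mathcal V_T\le T$. Up to logarithms, our results show that a budget of $T$ iterations and variation $\mathcal V\le T$ suffices if and only if $\varepsilon T+\mathcal V\gtrsim\varepsilon^{-2}$. Theorem 2 also holds when Step 1 is replaced by the preset weights $\lambda_{t,i}=K_t$ (see the note after Lemma 4). Thus preset weights are optimal at every budget, up to logarithms.

## 5 Conclusion and Future Work

AdamFLIP converges on the degenerate constraints for which it was designed, at essentially the best rate available to a loss-weighting method with an ordinary learning-rate schedule. That rate is the rate of a soft penalty. A better exponent requires a change beyond the weights, such as pointwise multipliers or oscillating stepsizes. Open questions include whether the logarithm in Theorem 1(a) is necessary, and how the trade-off changes when the momentum parameter tends to one.

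## A Related Works

One line of work assumes a full-rank constraint Jacobian. It includes the analyses of FL [5], of the AdamFLIP variant [4], and of projected Adam [14]. These results do not apply to (1). The distortion of a combined gradient by Adam's metric has also been studied in multi-objective learning [15].

A second line treats a single loss constrained to its minimum value. The dynamic barrier method [10] uses a multiplier close to that of FL. Cao et al. [11] prove the rate $T^{-1/2}$ for its two squared residuals without an error bound, and Cortild et al. [12] treat a damped stochastic version. These two analyses involve one constraint and no Adam preconditioner.

The closest upper bound is due to Goyens and Grapiglia [13], who obtain $\tilde O(\varepsilon^{-3})$ for the quadratic penalty method under a Polyak–Łojasiewicz (PL) condition. Theorem 1 shows that their exponent cannot be improved by any rule for the penalty weights, within Definition 1 and with bounded $\mathcal V_T$. The general oracle lower bound [16] gives only $\varepsilon^{-2}$. We know of no earlier lower bound that separates arbitrary adaptive loss weights from pointwise multipliers, such as those used in AL-PINN [23].

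Several ingredients are borrowed. Drift caused by oscillation is familiar from the edge of stability [19]. Lemma 3 is standard error-bound geometry (cf. [20]). The shifted iterate in Appendix D comes from heavy-ball analysis [21], and the logarithmic potential in Lemma 6 follows [22]. Proposition 1 adapts the short and long steps of [17]. Rates $\tilde O(\varepsilon^{-2})$ are already known for related bilevel problems under PL conditions [18], and we include the proposition only to show that (2) is sharp.

## B Discussion on the Limitations

The results concern worst-case exponents with exact gradients. Adaptive weights may still improve constants and reduce tuning, and our hard instances do not come from a PDE. Theorem 1 does not cover dense preconditioners, or preconditioners and momentum for which $B$ grows with $1/\varepsilon$.

Theorem 2 needs a uniform error bound, whose constant can be poor for neural networks. It also needs the initialization and schedule in Assumption 2. For fixed $\beta_2<1$, its bound has a floor of order $(1-\beta_2)^2$.

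## C Proof of Theorem 1

Let $q=\lceil4\log_2(1/\varepsilon)\rceil$. Put $W=3q$ for part (a) and $W=3$ for part (b). Define
$$a=\frac1{8B^3},\qquad\rho=32B^8W\varepsilon,\qquad\eta_*=80B^3\rho,\qquad\ell=(2\pi N+2)\rho .$$
Throughout, $\varepsilon$ is small in terms of $B$, so that $\rho\le1$. We take $C$ large enough that $N\varepsilon\rho\le1$.

**The instance.** Fix three smooth functions:

- A nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
- A compactly supported $\sigma$ with $\sigma(u)=u$ for $|u|\le1$.
- A function $\kappa$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-\frac34,\frac34]$.

Let $U_0,U_1,\dots$ be independent and uniform on $[-1,1]$. For part (b), set them all to zero. Put $\Xi(w)=\sum_{j\ge0}U_j\kappa(w/\varepsilon^3-j)$, so that $|\Xi|\le2$. Define $\phi,\psi$ by $\phi(0)=\psi(0)=0$ and
$$\phi'(y)=-2\varepsilon\big(1-\chi((y-\ell)/\varepsilon)\big),\qquad\psi'(w)=-\varepsilon^2\big(1-\chi(w-\varepsilon^{-2})\big).$$
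Write $\theta=(\xi,\zeta,y,w)$, and take $\theta_1=0$, $c(\theta)=(\xi,\zeta)$, $h=\xi^2+\zeta^2$, and
$$f(\theta)=\sigma(\xi)+\phi(y)+\psi(w)+a\rho^2\chi\Big(\frac{\xi^2+\zeta^2}{\rho^2}\Big)\sin\frac y\rho+\varepsilon^7\sigma(\zeta)\,\Xi(w).$$
The first term pulls the iterate off $\mathcal M$. The fourth places barriers along the $y$-axis that vanish on $\mathcal M$. The fifth supplies small fresh perturbations, with $w$ acting as a clock.

The first and second derivatives of $f$ are bounded by an absolute constant. On $\mathcal M$ we have $f=\phi(y)+\psi(w)$, so
$$f(0)-\inf_{\mathcal M}f\le2\varepsilon(\ell+\varepsilon)+1+\varepsilon^2\le20 .$$
This verifies Assumption 1. Since $|\phi'|=2\varepsilon$ on $(-\infty,\ell]$,
$$\mathcal G(\theta)\le\varepsilon^2\quad\Longrightarrow\quad y\ge\ell-\varepsilon\ge(2\pi N+1)\rho. \tag{4}$$

Pointwise FL started at $0$ stays in $\mathcal M$, where it is gradient descent on $\phi+\psi$. With unit stepsize it increases $y$ by at least $\varepsilon/2$ per step until $|\phi'|\le\varepsilon/2$. It therefore reaches an $\varepsilon$-KKT point in $O(\ell/\varepsilon)=O(B^8NW)$ steps.

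Now fix a loss-weighting method and its seed. Write $\chi_t=\chi((\xi_t^2+\zeta_t^2)/\rho^2)$.

**Lemma 1 (Long steps cannot keep the residual small).** *With probability at least $1-\varepsilon$, and surely in part (b), every block of $W$ consecutive times in $[1,\varepsilon^{-3}]$ contains a time with $\chi_t=1$ or $\eta_t<\eta_*$.*

*Proof.* Suppose a block contains no such time. Then $|\xi_t|,|\zeta_t|<\rho$ and $\eta_t\ge\eta_*$ throughout it. The gradients in $(\xi,\zeta)$ of $h$ and of the barrier term are both multiples of $(\xi,\zeta)$. Hence the first two coordinates of $g_t/\lambda_{t,0}$ are
$$1+\mu_t\xi_t\quad\text{and}\quad\varepsilon^7\Xi(w_t)+\mu_t\zeta_t,\qquad\text{where }\ |\mu_t-2\lambda_t/\lambda_{t,0}|\le2\|\chi'\|_\infty .$$

Let $t$ be an interior time of the block, and let $u$ denote either $\xi$ or $\zeta$. For $i=t-1,t$, the update gives $|m_{i,u}|\le B|u_{i+1}-u_i|/\eta_*$. Also $|g_{t,u}|\le B(|m_{t,u}|+|m_{t-1,u}|)$. Thus
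$$|g_{t,u}|/\lambda_{t,0}\le\max_{|i-t|\le1}|u_i|/(20\rho).$$
With $Z_t=|\zeta_t|/\rho$, we obtain
$$|1+\mu_t\xi_t|\le\tfrac1{20},\qquad|\varepsilon^7\Xi(w_t)+\mu_t\zeta_t|\le\tfrac1{20}\max_{|i-t|\le1}Z_i. \tag{5}$$
The first inequality gives $\xi_t\neq0$ and $|\mu_t|\ge19/(20\rho)$. In part (b), however, $|\mu_t|\le2\|\chi'\|_\infty+1/(40\rho)$. This is a contradiction for small $\varepsilon$, which proves the lemma in that case.

For part (a), the second inequality in (5) gives
$$Z_t\le\tfrac{40}{19}\varepsilon^7+\tfrac1{19}\max_{|i-t|\le1}Z_i .$$
By induction on $j$, we have $Z_t\le3\varepsilon^7+19^{-j}$ whenever $t$ is at distance at least $j$ from both ends of the block. So $Z_i\le4\varepsilon^7$ at the middle $q$ times and their neighbors.

At a middle time, put $X_t=\zeta_t/(\varepsilon^7\xi_t)$. Then (5) gives $|\Xi(w_t)-\tau_tX_t|\le\frac15$, where $\tau_t=-\mu_t\xi_t\in[\frac{19}{20},\frac{21}{20}]$. It follows that $|X_t|\le3$ and $|\Xi(w_t)-X_t|\le\frac12$. Therefore the event
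$$E_t=\big\{\eta_{t-1}\ge\eta_*,\ \ \xi_t\ne0,\ \ |\Xi(w_t)-X_t|\le\tfrac12\big\}$$
occurs at $q$ consecutive times. We show that this is unlikely.

For $w\le\varepsilon^{-2}$ we have $\partial_wf=-\varepsilon^2+O(\varepsilon^4)\in[-2\varepsilon^2,-\varepsilon^2/2]$. By induction, for all $t\le\varepsilon^{-3}$,
$$w_t\le\varepsilon^{-2},\qquad\frac{\eta_t\varepsilon^2}{2B^3}\le w_{t+1}-w_t\le2B^2\varepsilon^2 .$$
So $w_t$ is nondecreasing, and $\eta_{t-1}\ge\eta_*$ implies $w_t-w_{t-1}\ge2\varepsilon^3$.

Reveal the $U_j$ in increasing order, exposing at time $t$ all those with $j\le j_t:=\lfloor w_t/\varepsilon^3\rfloor+1$. Let $\mathcal F_t$ be the information exposed. It determines $f$ near $\theta_1,\dots,\theta_t$, and hence determines $E_t$, $\eta_t$ and $\theta_{t+1}$. Given $\mathcal F_t$, the unexposed variables remain independent and uniform.

If $\eta_{t-1}\ge\eta_*$, an integer $j$ nearest to $w_t/\varepsilon^3$ exceeds $j_{t-1}$. The variable $U_j$ enters $\Xi(w_t)$ with coefficient one, while $X_t$ is determined by $\mathcal F_{t-1}$. Thus $\Pr(E_t\mid\mathcal F_{t-1})\le\frac12$. The probability of $q$ consecutive occurrences by time $\varepsilon^{-3}$ is at most $\varepsilon^{-3}2^{-q}\le\varepsilon$. ∎

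Let $I_j=[2\pi j\rho,(2\pi j+1)\rho]$ for $1\le j\le N$. Suppose that $y_t$ reaches the right endpoint of $I_j$ by time $\varepsilon^{-3}$. Let $t_2$ be the first time at which $y_t$ is at least that endpoint. Let $t_1<t_2$ be the last earlier time at which $y_t$ is at most the left endpoint. Put $\mathcal J_j=\{t:t_1<t<t_2\}$, so that $y_t\in I_j$ for $t\in\mathcal J_j$. Let $\mathcal V(\mathcal J)$ denote the variation of $\eta_t$ within an interval of times $\mathcal J$.

**Lemma 2 (Cost of crossing a barrier).** *On the event of Lemma 1,*
$$\frac{\eta_*}{W}|\mathcal J_j|+\mathcal V(\mathcal J_j)\ge11 .$$

*Proof.* The $y$-coordinate of $-g_t$ is
$$F_t=\lambda_{t,0}\big(-\phi'(y_t)-a\rho\chi_t\cos(y_t/\rho)\big).$$
Since $a\rho\ge2\varepsilon$, we always have $F_t\le2Ba\rho$, and so $-m_{t_1,y}\le2Ba\rho$. For $t\in\mathcal J_j$ the cosine is at least $\frac12$, and so $F_t\le2B\varepsilon-a\rho\chi_t/(2B)$.

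For such $t$, the number $-m_{t,y}$ is a convex combination of $-m_{t_1,y},F_{t_1+1},\dots,F_t$. The first coefficient is at most $(1-1/B)^{t-t_1}$, and the last is at least $1/B$. Hence
$$-m_{t,y}\le2Ba\rho(1-1/B)^{t-t_1}+2B\varepsilon-\frac{a\rho\chi_t}{2B^2}.$$
Summing the increments of $y$ from $t_1$ to $t_2$ gives
$$\rho\le2B^3a\rho+\sum_{t\in\mathcal J_j}\eta_t\Big(2B^2\varepsilon-\frac{a\rho\chi_t}{2B^3}\Big)=\frac\rho4+2B^2\varepsilon\sum_{t\in\mathcal J_j}\eta_t(1-W\chi_t).$$
The last sum is therefore at least $12W$.

Split $\mathcal J_j$ into blocks of length $W$ and a shorter remainder. The remainder contributes at most $W$ to the sum. In a block $\mathcal J$, let $i$ be the time supplied by Lemma 1. Every $\eta_t$ in the block is at most $\eta_i+\mathcal V(\mathcal J)$. So the block contributes at most
$$W\eta_i(1-\chi_i)+W\mathcal V(\mathcal J)\le W\eta_*+W\mathcal V(\mathcal J).$$
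Thus $12W\le W+\eta_*|\mathcal J_j|+W\mathcal V(\mathcal J_j)$. ∎

*Proof of Theorem 1.* Suppose $\mathcal G(\theta_T)\le\varepsilon^2$. If $T>\varepsilon^{-3}$, then (2) holds for $C\ge11$ because $N\le\varepsilon^{-2}$. Otherwise, (4) shows that all $N$ intervals have been crossed by time $T$.

The sets $\mathcal J_j$ are disjoint, since the intervals $I_j$ are disjoint. Summing Lemma 2 over $j$ and using $\eta_*/W=2560B^{11}\varepsilon$ proves (2). ∎

## D Proof of Theorem 2 and Corollary 1

We first confine the iterates to a layer of width $O(\eta_t)$ around $\mathcal M$. We then show that their projections onto $\mathcal M$, taken in Adam's metric, perform an inexact descent on $f$. Write $\|u\|_S^2=u^\top Su$.

**Lemma 3 (Geometry of the feasible set).** *Let $x,x'\in\mathcal M$ with $\|x'-x\|\le1/L$.*

*(a) If $u\in\mathcal T(x)$ and $\|u\|\le1/L$, then $\operatorname{dist}(x+u,\mathcal M)\le L^2\|u\|^2/2$. If $S\succ0$ and $x$ minimizes $\|z-\cdot\|_S$ over $\mathcal M$, then $P(x)S(z-x)=0$.*

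*(b) If $u\perp\mathcal T(x)$, then $\|Dc(x)u\|\ge\|u\|/L$.*

*(c) $\|(I-P(x))(x'-x)\|\le L^2\|x'-x\|^2/2$ and $\|P(x')-P(x)\|\le2L^2\|x'-x\|$.*

*Proof.* (a) Taylor's theorem gives $\|c(x+u)\|\le L\|u\|^2/2$, and the error bound gives the first claim. Thus $\mathcal M$ contains points $x\pm\tau u+O(\tau^2)$ as $\tau\downarrow0$, which gives the second.

(b) Let $x_\tau\in\mathcal M$ be nearest to $x+\tau u$. The vectors $(x_\tau-x)/\tau$ are bounded, so they converge to some $v$ along a sequence $\tau\downarrow0$. Since $c(x_\tau)=0$, we have $v\in\mathcal T(x)$. Dividing the error bound by $\tau$ gives $\|u\|\le\|u-v\|\le L\|Dc(x)u\|$.

(c) The first claim follows from (b) and $\|Dc(x)(x'-x)\|\le L\|x'-x\|^2/2$. Write $P=P(x)$ and $P'=P(x')$. By (b),
$$\|(I-P)P'\|\le L\|(Dc(x)-Dc(x'))P'\|\le L^2\|x'-x\|.$$
The same holds with $x,x'$ exchanged, and $P'-P=(I-P)P'-P(I-P')$. ∎

**Lemma 4 (Properties of the feedback).** *Let $R\ge1$, $K\ge LR$, $x\in\mathcal M$, and $Y=K(\theta-x)$ with $\|Y\|\le R$. Compute $\lambda,g$ at $\theta$ as in Algorithm 1, with gain $K$ and damping $\nu/K^2$. There is $Q\ge0$ such that*
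$$K^2\operatorname{dist}(\theta,\mathcal M)^2+\|g\|^2\le C_0(1+Q), \tag{6}$$
$$\langle Y,g\rangle\ge2Q-L\|Y\|-G_R/K, \tag{7}$$
$$\|g\|\le G_R,\qquad\|\lambda\|\le G_RK,\qquad\|P(x)g-r(x)\|\le G_R/K. \tag{8}$$
*The constant $C_0\ge1$ depends only on $L,p,\nu$. The constant $G_R$ also depends on $R$ and is nondecreasing in it.*

*Proof.* Put $\hat J=KJ_h(\theta)$, $\hat h=K^2h(\theta)$, $M=\hat J\hat J^\top+\nu I$, and $e=K\|c(\theta)\|\le LR$. The rows of $\hat J$ are the vectors $2KDc_i(\theta)^*c_i(\theta)$. Hence $\|\hat J\|\le2Le$. Also $e^2/\sqrt p\le\|\hat h\|\le e^2$. Direct substitution gives
$$\lambda=KM^{-1}(\hat h-\hat J\nabla f),\qquad g=(I-\hat J^\top M^{-1}\hat J)\nabla f+\hat J^\top M^{-1}\hat h .$$
The first two bounds in (8) follow.

Set $Q=\hat h^\top M^{-1}\hat h$. The first term of $g$ has norm at most $L$, and the second has squared norm at most $Q$. Moreover $Q\ge e^4/(p(4L^2e^2+\nu))$, so $e^2\le1+p(4L^2+\nu)Q$. Together with $K\operatorname{dist}(\theta,\mathcal M)\le Le$, this proves (6).

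Since $\|Dc(\theta)(\theta-x)-c(\theta)\|\le L\|\theta-x\|^2/2$, we have
$$\|\hat JY-2\hat h\|\le LeR^2/K .$$
Thus $\langle Y,\hat J^\top M^{-1}\hat h\rangle\ge2Q-Le^3R^2/(\nu K)$, which proves (7).

Finally, $P(x)Dc_i(x)^*=0$ gives $\|P(x)\hat J^\top\|\le2LeR/K$. Combining this with $g=\nabla f(\theta)+\hat J^\top\lambda/K$ proves the last bound in (8). ∎

The preset weights $\lambda_i=K$ satisfy (6)–(8) with $Q=e^2$, by the same estimates. The rest of the proof uses nothing else about the multiplier.

For $t\ge t_0$, define
$$D_t=S_t^{-1},\qquad z_t=\theta_t-\frac{\beta_1}{1-\beta_1}\eta_tD_tm_{t-1},\qquad\omega_t=\|S_{t+1}-S_t\|+1-\frac{\eta_{t+1}}{\eta_t}.$$
We always have $S_t\succeq s_-I$, where $s_-=(1-\beta_1)\delta$. The update becomes
$$z_{t+1}=z_t-\eta_tD_tg_t+e_t,\qquad e_t=\frac{\beta_1}{1-\beta_1}(\eta_tD_t-\eta_{t+1}D_{t+1})m_t, \tag{9}$$
and $\|e_t\|\le C\eta_t\omega_t\|m_t\|$. Choose $x_t\in\mathcal M$ nearest to $z_t$ in the norm $\|\cdot\|_{S_t}$, and put
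$$Y_t=K_t(z_t-x_t),\qquad V_t=\|Y_t\|_{S_t}^2 .$$
We will also use
$$\hat v_t-\hat v_{t-1}=\alpha_t(g_t^{\circ2}-\hat v_{t-1}),\qquad\alpha_t\le1/t+(1-\beta_2). \tag{10}$$
The inequality follows from $\beta_2^t\le1/(1+t(1-\beta_2))$. In particular, $\alpha_t\le2\gamma$ for $t\ge t_0$.

**Lemma 5 (Confinement).** *There are $s,R$ depending only on $L,p,\nu,\delta,\beta_1$ with the following property. If $k$ is small enough, and $\gamma$ is small enough given $k$, then for all $t\ge t_0$,*
$$S_t\preceq sI,\qquad K_t\|\theta_t-x_t\|\le R .$$

*Proof.* The width of the layer depends on the size of $S_t$, which in turn depends on the gradients in the layer. We close this loop using the fact that $\hat v_t$ is a time average.

Put $\Lambda=\max\{1,7C_0L/s_-\}$. Choose $s\ge1$ so large that
$$\delta+\sqrt{G_1^2+2C_0L\Lambda s+1}\le s. \tag{11}$$
Set $\bar V=s_-\Lambda^2s^2$, $R=\Lambda s+1$, and $G=G_{2R}$. In this proof, constants $C$ may depend on these numbers but not on $k$ or $\gamma$. Take $\gamma\le k/(2LR)$, so that Lemma 4 applies with radius $2R$.

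We prove by induction that
$$S_t\preceq sI,\qquad V_t\le\bar V,\qquad K_t\|\theta_t-x_t\|\le R. \tag{12}$$
If $\|g_i\|\le G$ for all $i<t$, then $K_t\|z_t-\theta_t\|\le Ck\le1$ for small $k$. In that case the second inequality in (12) gives $\|Y_t\|\le\Lambda s$ and implies the third.

*Base case.* We have $g_1=\dots=g_{t_0}$, with norm at most $G_1$. Hence $S_{t_0}\preceq sI$ by (11). Also $K_{t_0}\operatorname{dist}(z_{t_0},\mathcal M)\le2$, so $V_{t_0}\le4s\le\bar V$.

*One-step inequality.* Suppose (12) holds up to time $t$. Then $\|g_i\|,\|m_i\|\le G$ for $i\le t$. For small $k$ and $\gamma$ we have $K_{t+1}\|\theta_{t+1}-x_t\|\le2R$, so $\|g_{t+1}\|\le G$ as well. By (10), for $t_0\le i\le t$,
$$\omega_i\le G\sqrt{\alpha_{i+1}}+\beta_1^i(G+\delta)+\gamma\le C\sqrt\gamma .$$
Use $x_i$ as a competitor in the definition of $x_{i+1}$. By (9),
$$V_{i+1}\le\|Y_i-kD_ig_i\|_{S_i}^2+C\omega_i\le V_i-2k\langle Y_i,g_i\rangle+C(k^2+\sqrt\gamma).$$
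Let $Q_i$ be the quantity of Lemma 4 at $(\theta_i,x_i)$. Since $\|Y_i-K_i(\theta_i-x_i)\|\le Ck$ and $\|Y_i\|\le\Lambda s$, inequality (7) gives
$$\langle Y_i,g_i\rangle\ge2Q_i-L\Lambda s-C(k+1/K_i).$$
Recall that $k/K_i=\eta_i\le\gamma$. Choosing first $k$ and then $\gamma$ small, we obtain
$$V_{i+1}\le V_i-4kQ_i+3kL\Lambda s\qquad(t_0\le i\le t). \tag{13}$$

*The bound on $V_{t+1}$.* By (6),
$$V_t\le sK_t^2\operatorname{dist}(z_t,\mathcal M)^2\le4C_0s(1+Q_t).$$
Substituting in (13) gives
$$V_{t+1}\le\Big(1-\frac k{C_0s}\Big)V_t+7kL\Lambda s\le\bar V,$$
where the last step uses the choice of $\Lambda$.

*The bound on $S_{t+1}$.* By (6) and (13),
$$\|g_i\|^2\le2C_0L\Lambda s+\frac{C_0}{4k}(V_i-V_{i+1})\qquad(t_0\le i\le t).$$
The weights $\pi_i=\alpha_{t+1}\beta_2^{t+1-i}$ defining $\hat v_{t+1}$ sum to one, are nondecreasing in $i$, and are at most $2\gamma$. Summation by parts gives $\sum_{i=t_0}^t\pi_i(V_i-V_{i+1})\le2\gamma\bar V$. Therefore
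$$\|\hat v_{t+1}\|_\infty\le G_1^2+2C_0L\Lambda s+2\gamma\Big(\frac{C_0\bar V}{4k}+G^2\Big).$$
For small $\gamma$ the last term is at most one. Then (11) gives $S_{t+1}\preceq sI$, which completes the induction. ∎

From now on, constants may also depend on $k$.

**Lemma 6 (Variation of Adam's metric).** *Under the conditions of Lemma 5,*
$$\sum_{t=t_0}^T\eta_t\omega_t^2\le Cn\Big(1+(1-\beta_2)^2\sum_{t=t_0}^T\eta_t\Big).$$

*Proof.* Fix a coordinate and omit its index. Put
$$X_t=\hat v_t/\alpha_t=\beta_2X_{t-1}+g_t^2,\qquad l_t=\log(1+X_t/G^2),\qquad u_t=\sqrt{\hat v_t}-\sqrt{\hat v_{t-1}} .$$
If $u_t\le0$, then (10) gives $u_t^2\le\alpha_t^2G^2$. If $u_t>0$, it gives
$$u_t^2\le\min\Big\{\alpha_tg_t^2,\frac{\alpha_t^2g_t^4}{\hat v_t}\Big\}\le\frac{2\alpha_tG^2g_t^2}{G^2+X_t}.$$
Since $\beta_2\ge\frac12$,
$$0\le\frac{g_t^2}{G^2+X_t}\le\log\frac{G^2+X_t}{G^2+\beta_2X_{t-1}}\le l_t-l_{t-1}+2(1-\beta_2).$$

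The sequence $\alpha_t$ is decreasing, and $0\le l_t\le\log(1+1/\alpha_t)$. Summation by parts over any interval of times therefore gives
$$\sum_t\alpha_t(l_t-l_{t-1})\le\int_0^1\log(1+1/\alpha)\,d\alpha<2 .$$
Also $\alpha_t^2+\alpha_t(1-\beta_2)\le C(t^{-2}+(1-\beta_2)^2)$ by (10). The factor $1-\beta_1^t$ in $S_t$ adds only a geometric series. Summing over coordinates, for every $T\ge t_0$,
$$\sum_{t=t_0}^T\|S_{t+1}-S_t\|^2\le Cn\big(1+(T-t_0+1)(1-\beta_2)^2\big).$$
As $\eta_t$ is nonincreasing, another summation by parts inserts the weights $\eta_t$. Finally,
$$\sum_{t\ge t_0}\eta_t(1-\eta_{t+1}/\eta_t)^2\le\sum_{t\ge t_0}(\eta_t-\eta_{t+1})\le1 .\qquad∎$$

*Proof of Theorem 2.* Lemma 5 gives $\|\theta_t-x_t\|+\|z_t-x_t\|\le C\eta_t$. Hence $\|h(\theta_t)\|_1=\|c(\theta_t)\|^2\le C\eta_t^2$. The bounds $s_-I\preceq S_t\preceq sI$ and (8), which also hold during the idle steps, prove the assertions about $B$ and $\eta_t\|\lambda_t\|$.

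Write $P_t=P(x_t)$, $r_t=r(x_t)$ and $d_t=x_{t+1}-x_t$. Then $\|d_t\|\le C\eta_t$, and we decrease $\gamma$ so that Lemma 3 applies to $x_t,x_{t+1}$. By parts (a) and (c) of that lemma,
$$0=P_{t+1}S_{t+1}(z_{t+1}-x_{t+1})=P_tS_t(z_{t+1}-x_{t+1})+O\big(\eta_t(\eta_t+\omega_t)\big).$$
Substitute (9) and use the three relations
$$P_tS_t(z_t-x_t)=0,\qquad P_tg_t=r_t+O(\eta_t),\qquad(I-P_t)d_t=O(\|d_t\|^2).$$
This yields
$$P_tS_tP_td_t=-\eta_t(r_t+\varrho_t),\qquad\varrho_t\in\mathcal T(x_t),\qquad\|\varrho_t\|\le C(\eta_t+\omega_t).$$

On $\mathcal T(x_t)$, the operator $P_tS_tP_t$ has spectrum in $[s_-,s]$. For small $\gamma$ we also have $\|d_t\|\le2\|P_td_t\|$. Consequently,
$$\langle r_t,d_t\rangle\le-\frac{\eta_t}s\|r_t\|^2+\frac{\eta_t}{s_-}\|r_t\|\|\varrho_t\|,\qquad\|d_t\|^2\le C\eta_t^2(\|r_t\|^2+\|\varrho_t\|^2).$$
Smoothness and Lemma 3(c) give $f(x_{t+1})\le f(x_t)+\langle r_t,d_t\rangle+C\|d_t\|^2$. By Young's inequality, for small $\gamma$,
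$$f(x_{t+1})\le f(x_t)-\frac{\eta_t}{2s}\|r_t\|^2+C\eta_t(\eta_t^2+\omega_t^2).$$
Sum this inequality and apply Lemma 6. Since $f(x_{t_0})\le f(\theta_1)+1$ and $\mathcal G(\theta_t)\le C\eta_t^2+\|r_t\|^2$, we obtain (3). ∎

*Proof of Corollary 1.* (a) The schedule has $\sum_{t\le T}\eta_t=\Theta(T^{2/3})$ and $\sum_{t\le T}\eta_t^3=O(1)$. The right side of (3) is therefore $O(1)$.

(b) The preceding proof gives $\sum_t\eta_t\|r_t\|^2<\infty$, so $\liminf_t\|r_t\|=0$. Lemma 3(c) gives $\|r_{t+1}-r_t\|\le C\eta_t\to0$. For any $\tau>0$, each sufficiently late passage of $\|r_t\|$ from below $\tau$ to above $2\tau$ adds at least $\tau^3/(2C)$ to the convergent sum. There are only finitely many such passages, so $r_t\to0$ and $\mathcal G(\theta_t)\to0$.

(c) By Theorem 2, the method satisfies the hypothesis of Theorem 1(b), with $B$ independent of $\varepsilon$ and of the schedule. Moreover $\mathcal V_T\le2\gamma\le1$. Pad the hard instance with unused coordinates and zero residuals to match $n$ and $p$, and take $N=\lfloor\varepsilon^{-2}/C\rfloor$. ∎

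## E Proof of Proposition 1

Constants in this section depend only on $L$. Let $\tau=\varepsilon^3$. Use the constant weights $\lambda_i=1/(2L^2\tau)$, with $\lambda_{t,0}=1$, $b_t=0$ and $D_t=I$. For $x\in\mathcal M$ and small $y=\theta-x$,
$$\tau g(\theta)=\tau\nabla f(x)+Hy+O(\tau\|y\|+\|y\|^2),\qquad H=L^{-2}Dc(x)^*Dc(x). \tag{14}$$
By Lemma 3(b), $H$ vanishes on $\mathcal T(x)$ and has spectrum in $[L^{-4},1]$ on its orthogonal complement.

Put $\vartheta=1-L^{-4}/2$, and choose $J=O(\log(1/\varepsilon))$ with $\vartheta^J\le\tau$. A cycle consists of $2J$ short steps of size $\tau$, followed by one long step of small constant size $\bar\eta$.

Suppose a cycle starts at distance $d_0\le\bar d$ from $\mathcal M$, where $\bar d$ is a small constant. Apply (14) at a nearest point, for which $y\perp\mathcal T(x)$. A short step from distance $d\le\bar d$ then has length $O(d+\tau)$ and ends at distance at most $\vartheta d+C\tau\le\bar d$. After $J$ steps, the iterate is within $O(\tau)$ of a point $x\in\mathcal M$. This point lies within $O(d_0+J\tau)$ of the start of the cycle.

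Keep $x$ fixed. During the next $J$ steps, $\|y\|=O(J\tau)$. By (14), the normal vector $u=\tau(I-P(x))\nabla f(x)+Hy$ evolves as
$$u^+=(I-H)u+O(J^2\tau^2).$$
It starts at size $O(\tau)$ and so ends at size $O(J^2\tau^2)$. Just before the long step we therefore have
$$\theta=x+O(J\tau),\qquad g(\theta)=r(x)+O(J^2\tau).$$
If $\|r(x)\|\le\varepsilon/2$, this iterate is an $\varepsilon$-KKT point.

Otherwise, the long step leads to $x-\bar\eta r(x)+O(J^2\tau)$. By Lemma 3(a), its distance to $\mathcal M$ is $O(\bar\eta^2\|r(x)\|^2+J^2\tau)$, which is at most $\bar d$ for small $\bar\eta$ and $\varepsilon$. The feasible point of the next cycle is thus
$$x'=x-\bar\eta r(x)+O(\bar\eta^2\|r(x)\|^2+J^2\tau).$$
For small $\bar\eta$ and $\varepsilon$, it follows that
$$f(x')\le f(x)-\frac{\bar\eta}2\|r(x)\|^2+CJ^2\tau\le f(x)-\frac{\bar\eta\varepsilon^2}{16}.$$
In the first cycle $f(x)\le f(\theta_1)+O(1)$, so there are $O((1+\Delta)\varepsilon^{-2})$ cycles. Each has $2J+1$ steps and adds at most $2$ to the variation of the stepsize. ∎
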